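# SPSA under real-time noise from a convex set: limits of accuracy in terms of entropy and volume

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smooth strongly convex function of $q$ variables is minimized from $n$ measurements with additive noise. The noise may respond to all earlier measurements, but not to the current one. Its path is restricted only through a moment of order $\rho>1$ of a known seminorm, which may be any seminorm not exceeding the maximum norm. We find the minimax mean square error up to factors independent of $n$, $q$ and the seminorm. For stationary families of norms and large $n$ the error is of order $q\sigma/\sqrt n$, where $\sigma$ is the limit of the $n$-th root of the volume of the unit ball. In the general case it is expressed through conditional entropies. The lower bound holds for all algorithms. It is attained by a one-measurement SPSA procedure with a predictor, for which no computational efficiency is claimed. In one example, noise that does not respond to the measurements permits error $O(q\sqrt{\log n/n})$, while responding noise from the same set makes consistent estimation impossible.

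**Key–Words:** Stochastic approximation, Almost arbitrary noise, Minimax lower bounds, Sequential prediction, Entropy

## 1 Introduction

In a closed-loop system each measurement disturbs the plant, so later errors can depend on earlier trial points. Simultaneous perturbation stochastic approximation (SPSA) [2–5] can work under such errors, because a newly drawn perturbation is independent of the noise that accompanies it.

Vakhitov and Granichin [1] give sufficient conditions for the convergence of three SPSA procedures when the noise has a moment of order $\rho\in(1,2]$. For their one-measurement procedure the restriction is placed on the noise values. For the other two it is placed on differences of neighbouring values. In their Note 5 they observe that the symmetric two-measurement procedure is hard to justify in real time, since its second error may already depend on the perturbation.

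This raises two questions. Values and differences are only two ways to measure a noise path: what accuracy is possible under an arbitrary convex restriction? And is the difficulty in Note 5 a defect of one procedure, or a limit for all of them? We answer both questions for the additive observation model.

Under a bound on the second moment of each error, the optimal order for strongly convex functions with Lipschitz gradient is $q/\sqrt n$. This follows from [3, 6–8], and in [7, 8] the noise need not be centered. The recent work [9] treats higher smoothness together with biased, systematic and adversarial errors. These results restrict the noise one measurement at a time, and do not show what is gained from constraints linking different moments. Residual feedback [10] subtracts the preceding observation from the current one, which is the simplest case of the prediction used below.

We obtain matching bounds for every closed symmetric convex set of noise paths that contains the unit cube. For stationary families of such sets, the shape matters only through the volume, up to constant factors. This is an analogue of the Szegő–Kolmogorov prediction formula (see [11]), with no linear or Gaussian structure assumed.

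The proof uses binary trees and backward induction from online learning [12–14], and Borell's reverse hypercontractive inequality [15]. A different link between prediction and volumes, for logarithmic loss, is studied in [17]. The main new step turns a tree of noise paths into a smooth real-time noise whose past reveals little about the unknown function.

## 2 Problem statement and SPSA algorithm

At the moments $t=1,\dots,n$ we choose points $x_t\in\mathbb R^q$ and observe

$$y_t=f(x_t)+v_t. \tag{1}$$

An *algorithm* chooses $x_t$ as a measurable function of $y_{<t}=(y_1,\dots,y_{t-1})$ and of a random seed $\zeta$. It ends with an estimate $\hat\theta$, which is a measurable function of $y_1,\dots,y_n$ and $\zeta$.

**Problem.** Find the smallest mean square error with which the minimum point $\theta$ of $f$ can be estimated, given a set that restricts the path $v=(v_1,\dots,v_n)$.

The optimal procedure will be assembled from the following recursion. Let $\Delta_t$ be independent and uniform on the unit sphere, and let $\mathcal P$ be the Euclidean projection on the unit ball. Fix $\psi\in C^1(\mathbb R)$ with $0\le\psi'\le1$, $|\psi|\le3$, and $\psi(z)=z$ for $|z|\le2$. Given a radius $\beta$, thresholds $\tau_t$ and predictions $\hat y_t=\hat y_t(y_{<t})$, put

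$$\begin{cases}
x_t=\hat\theta_{t-1}+\beta\Delta_t,\\[2pt]
\hat\theta_t=\mathcal P\left(\hat\theta_{t-1}-\dfrac{2q\,\Delta_t}{\mu\beta N_{t-1}\tau_t}\,\psi\Big(\dfrac{y_t-\hat y_t}{\tau_t}\Big)\right),\\[8pt]
N_t=N_{t-1}+\tau_t^{-2}\,\mathbf 1\{|y_t-\hat y_t|\le\tau_t\}.
\end{cases}\tag{2}$$

Here $\mu$ is the constant in condition (A) below. This is the projected one-measurement scheme of [1], with the spherical perturbation of [18], applied to a truncated prediction error. The counter $N_t$ grows only when the prediction succeeds.

## 3 Main conditions

We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and scalar product. Fix $0<\mu<M$.

**(A)** The function $f$ is differentiable, its minimum point satisfies $|\theta|\le1$ and $|f(\theta)|\le1$, and $(x-\theta,\nabla f(x))\ge\mu|x-\theta|^2$ for all $x$.

**(B)** $|\nabla f(x)-\nabla f(x')|\le M|x-x'|$ for all $x,x'$.

**(C)** The noise acts in *real time*: $v_t$ is a measurable function of $(x_j,y_j)_{j<t}$ and of a random element $\omega$ independent of $\zeta$. This function may depend on $f$ and on the algorithm.

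**(D)** A seminorm $\|\cdot\|$ on $\mathbb R^n$ is given, and $\|v\|\le\max_t|v_t|$. Its closed unit ball is denoted by $K$.

**(E)** $\mathrm E\|v\|^\rho\le1$. For $\rho=\infty$ this means that $v\in K$ almost surely.

Condition (D) says that $K\supset[-1,1]^n$, so every noise bounded by one is admitted. Moment bounds on the values of the noise lead to the normalized $l_\rho$ norm. Moment bounds on its differences lead to the normalized $l_\rho$ norm of the sequence $(v_{2k}-v_{2k-1})/2$.

Define the minimax error

$$R_\rho(K)=\inf\,\sup\ \mathrm E|\hat\theta-\theta|^2 .$$

The infimum is over algorithms, which know $n,K,\mu,M$. The supremum is over functions and noises satisfying (A)–(C) and (E).

Let $X$ be a random vector in $K$ with a bounded density of bounded support. Its conditional differential entropies $h_t(X)=h(X_t\mid X_{<t})$, taken with natural logarithms, are finite. Put

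$$J(K)=\inf_X\sum_{t=1}^n e^{-2h_t(X)},\qquad \sigma(K)=(\operatorname{vol}K)^{1/n}.$$

For unit balls $K\subset\mathbb R^n$ and $K'\subset\mathbb R^{3n}$ of two norms satisfying (D), consider one more condition.

**(F)** Every block of $n$ consecutive coordinates of every point of $K'$ belongs to $3K$.

A family $K_n\subset\mathbb R^n$ of such balls is called *stationary* if (F) holds for each pair $K_n,K_{3n}$ and $\sigma(K_n)$ has a finite limit $\sigma$.

For example, take a bounded, convex, symmetric, shift-invariant set of sequences that contains all sequences bounded by one. Let $K_n$ be the closure of the set of its initial segments of length $n$. Then (F) holds, and the limit exists because $K_{n+m}\subset K_n\times K_m$.

## 4 Accuracy of estimates

Below, $c$ and $C$ are positive constants depending only on $\mu,M,\rho$. The notation $a\asymp b$ means $cb\le a\le Cb$.

**Theorem 1.** *Let $1<\rho\le\infty$ and let condition (D) hold. Then, for all $n,q\ge1$,*

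$$R_\rho(K)\asymp\min\Big\{1,\ \frac q{\sqrt{J(K)}}\Big\},$$

*where $q/0=\infty$. The lower bound already holds for functions whose Hessians have all eigenvalues in $[\mu,M]$, and for a single real-time noise rule with $v\in K$. The upper bound is attained by recursion (2) with restarts, without knowledge of $\rho$.*

**Theorem 2.** *Let $1<\rho\le\infty$ and let $K$ be the unit ball of a norm satisfying (D). Then:*

1) $R_\rho(K)\le Cq\,\sigma(K)/\sqrt n$;

2) *if $K$ and $K'$ satisfy (F), then*
$$R_\rho(K)\ge c\min\Big\{1,\ \frac{\sigma(K')^3}{\sigma(K)^2}\,\frac q{\sqrt n}\Big\};$$

3) *for every stationary family, every $q$ and all sufficiently large $n$,*
$$R_\rho(K_n)\asymp\frac{q\sigma}{\sqrt n}.$$

The first application concerns filtered noise. Let $H(z)=\sum_{j=0}^mH_jz^j$ be a real polynomial and $1\le p\le\infty$. Let $K_n^p$ consist of the paths

$$v_t=\sum_{j=0}^mH_ju_{t-j}+u'_t,\qquad 1\le t\le n,$$

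for which the mean of the $p$-th absolute powers of the $2n+m$ inputs $u_t,u'_t$ is at most one. For $p=\infty$ all inputs lie in $[-1,1]$. The inputs serve only to describe the set; condition (C) is imposed on $v$.

**Corollary 1.** *For $1<\rho\le\infty$ and $n\ge n_0(H,q)$,*

$$R_\rho(K_n^p)\asymp\frac{q\,\Gamma}{\sqrt n},\qquad \Gamma=\exp\Big(\frac1{4\pi}\int_0^{2\pi}\log\big(1+|H(e^{i\lambda})|^2\big)\,d\lambda\Big).$$

*The constants do not depend on $H$, $m$ or $p$.*

The second application concerns Note 5 of [1]. Put $(D_mv)_t=2^{-m}\sum_{j=0}^m(-1)^j\binom mjv_{t-j}$.

**Corollary 2.** *Let $m\ge1$, $n\ge2m$, and $K=\{v:\ |(D_mv)_t|\le1\text{ for }m<t\le n\}$. Then*

$$R_\infty(K)\asymp\min\{1,\ 2^mq/\sqrt n\}.$$

*If instead the whole path $v\in K$ is independent of $\zeta$, a symmetric SPSA procedure has mean square error at most $Cq\sqrt{m/n}$ under (A) and (B).*

The proofs are given in the last two sections.

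**Note 1.** Take $m=\lceil\frac12\log_2n\rceil$ in Corollary 2. Against noise fixed in advance the error is $O(q\sqrt{\log n/n})$. Against real-time noise from the same set, every algorithm has worst-case error at least $c$. So the loss caused by the reaction of the noise cannot in general be removed by changing the procedure.

**Note 2.** For $H(z)=1+z^2+\dots+z^{2k}$, both the values and the first differences of the noise can be of order $k$. However, $|H(e^{i\lambda})|\le1/|\sin\lambda|$ gives $\Gamma\le2\sqrt2$. Bounds that use only the size of the values or of the first differences therefore lose an arbitrarily large factor.

**Note 3.** Theorem 1 fails for $0<\rho<1$. Suppose that $L=\sqrt{J(K)}/q\ge1$. With probability $L^{-\rho}$ use the noise rule of Theorem 1 for the set $LK$, and otherwise use zero noise. Condition (E) holds, and $J(LK)=q^2$. Hence $R_\rho(K)\ge c\,(q/\sqrt{J(K)})^\rho$. We do not settle the case $\rho=1$.

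**Note 4.** Without stationarity, volume gives only an upper bound. For $K=[-1,1]^{n/2}\times[-L,L]^{n/2}$ we have $\sigma(K)=2\sqrt L$, whereas $J(K)\ge n/8$ for every $L\ge1$.

**Note 5.** For the loss $\sum_i|\hat\theta^{(i)}-\theta^{(i)}|^\rho$ of [1], with $1<\rho\le2$, the minimax order is $q^{1-\rho/2}R_\rho(K)^{\rho/2}$. The upper bound follows from Hölder's inequality. For the lower bound, replace squares by $\rho$-th powers in the last step of Section 5.2.

**Note 6.** The paper [1] also allows random costs $F(x,w)$, $l_\rho$ versions of (A) and (B), and a small correlation between the noise and the current perturbation. We do not treat these. Our predictor is defined by backward induction over $K$, and we make no claim about the cost of computing it.

## 5 Proof of Theorem 1

### 5.1 Trees, prediction and entropy

Let $\varepsilon$ be uniform on $\{-1,1\}^n$. A *tree in $K$* is a map $T:\{-1,1\}^n\to K$ of the form

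$$T_t(\varepsilon)=l_t(\varepsilon_{<t})+\varepsilon_t\,r_t(\varepsilon_{<t}),\qquad r_t\ge0. \tag{3}$$

Define

$$s_t(T)=\big(\mathrm E\sqrt{r_t}\big)^2,\qquad I=I(K)=\inf_T\sum_{t=1}^n s_t(T)^{-2}.$$

By (D), the identity map is a tree in $K$, so $I\le n$. A convex combination of trees is a tree. The reverse Minkowski inequality for the exponent $1/2$ gives

$$s_t\big((1-\lambda)T+\lambda T'\big)\ge(1-\lambda)s_t(T)+\lambda s_t(T'),\qquad0\le\lambda\le1. \tag{4}$$

Extend $T,l_t,r_t$ multilinearly to $[-1,1]^n$. Formula (3) is preserved. The values of $T$ remain in $K$, since they are convex combinations of its values at the vertices.

We use Borell's inequality [15] (see also [16]) in the following form. If $r$ is a nonnegative multilinear function on the cube, $b<a<1$ are nonzero, and $0\le\vartheta\le\sqrt{(1-a)/(1-b)}$, then

$$\big(\mathrm E\,r(\vartheta\varepsilon)^b\big)^{1/b}\ge\big(\mathrm E\,r(\varepsilon)^a\big)^{1/a}.$$

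**Lemma 1.** *Let $s_t(T)>0$, and let $\xi_j$ be independent centered variables with values in $[-1/3,1/3]$. Then $r_t>0$ on $[-1/3,1/3]^{t-1}$, and $\mathrm E\,r_t(\xi_{<t})^{-2}\le s_t(T)^{-2}$.*

*Proof.* At an interior point of the cube every vertex has positive weight, so $r_t>0$ there. The function $r_t^{-2}$ is convex in each variable separately. Replacing the $\xi_j$ one at a time by $\varepsilon_j/3$ therefore cannot decrease its expectation. Now apply Borell's inequality with $a=1/2$, $b=-2$ and $\vartheta=1/3<1/\sqrt6$. ∎

The next lemma adapts Littlestone's optimal algorithm [12]. For real-valued versions of that algorithm see [13, 14].

**Lemma 2.** *Let $b_t\ge0$ and $D>0$, and suppose that $\sum_tb_t\sqrt{s_t(T)}\le D$ for every tree in $K$. Then there are Borel functions $\hat z_t=\hat z_t(z_{<t})$ such that*

$$\sum_tb_t|z_t-\hat z_t|^{1/2}\le4D\qquad\text{for all }z\in K.$$

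*Proof.* Call $z_{\le t}$ admissible if it is an initial segment of a point of $K$. For such a segment, consider the trees whose first $t$ coordinates equal $z_{\le t}$ and which do not depend on $\varepsilon_{\le t}$. Let $\Phi_t(z_{\le t})$ be the supremum of $\mathrm E\sum_{j>t}b_j\sqrt{r_j}$ over these trees. Then $0\le\Phi_t\le D$ and $\Phi_n=0$.

Let $a,a'$ be admissible continuations of $z_{<t}$. Joining two trees at level $t$ gives

$$\Phi_{t-1}(z_{<t})\ge b_t\sqrt{|a-a'|/2}+\tfrac12\Phi_t(z_{<t},a)+\tfrac12\Phi_t(z_{<t},a').$$

Choose an admissible continuation $z_t^*(z_{<t})$ at which $\Phi_t(z_{<t},\cdot)$ is within $D/n$ of its supremum. Taking $a=z_t^*$ and $a'=z_t$, we get

$$b_t\sqrt{|z_t-z_t^*|/2}\le\Phi_{t-1}(z_{<t})-\Phi_t(z_{\le t})+\frac D{2n}.$$

Summation gives $\sum_tb_t|z_t-z_t^*|^{1/2}\le3D/\sqrt2$ on $K$.

To make the predictor measurable, let $z'$ be $z$ rounded coordinatewise to the nearest integers. Put $\hat z_t=2z_t^*(z'_{<t}/2)$, or zero if this is undefined. This is a Borel function. If $z\in K$, then $z'/2\in K$ by (D), and so

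$$\sum_tb_t|z_t-\hat z_t|^{1/2}\le\sum_tb_t+3D.$$

The identity tree shows that $\sum_tb_t\le D$. ∎

**Lemma 3.** *Let $I>0$. There are numbers $a_t\ge0$ with $\sum_ta_t^2=I$, and Borel predictors $\hat z_t(z_{<t})$, such that the weights $\gamma_t=a_t^2/I$ satisfy*

$$\sum_t\gamma_ta_t\le1,\qquad \sum_t\gamma_t\big(a_t|z_t-\hat z_t|\big)^{1/2}\le4\quad\text{for all }z\in K. \tag{5}$$

*Proof.* Take a minimizing sequence of trees $T^j$. After passing to a subsequence, $1/s_t(T^j)\to a_t$ for every $t$, and $\sum_ta_t^2=I$. Let $T$ be any tree and $0<\lambda<1$. Apply (4) to $T^j$ and $T$, and let $j\to\infty$:

$$I\le\sum_ta_t^2\big(1-\lambda+\lambda a_ts_t(T)\big)^{-2}.$$

Equality holds at $\lambda=0$, so the derivative of the right side there is nonnegative. This means that $\sum_t\gamma_ta_ts_t(T)\le1$.

The identity tree gives the first claim. By the Cauchy–Schwarz inequality, $\sum_t\gamma_t\sqrt{a_ts_t(T)}\le1$ for every tree. Lemma 2 with $b_t=\gamma_t\sqrt{a_t}$ and $D=1$ gives the second claim. ∎

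We also need a bound on entropy. Let $\hat X_t$ be a Borel function of $X_{<t}$ and put $A=\mathrm E|X_t-\hat X_t|^{1/2}$. Gibbs' inequality with the conditional density $A^{-2}\exp(-2|z-\hat X_t|^{1/2}/A)$ gives $h_t(X)\le2\log A+2$. Thus

$$e^{h_t(X)/2}\le e\,\mathrm E|X_t-\hat X_t|^{1/2}. \tag{6}$$

**Lemma 4.** $(4e)^{-4}I\le J(K)\le\frac94I$.

*Proof.* Take a tree with all $s_t>0$, and let $X=T(\xi)$ with $\xi$ uniform on $[-1/3,1/3]^n$. On this cube $T$ is triangular and injective, and its Jacobian $\prod_tr_t$ is bounded away from zero. Hence $X$ has a bounded density of bounded support, and

$$h_t(X)=\log\tfrac23+\mathrm E\log r_t(\xi_{<t}).$$

Jensen's inequality and Lemma 1 give $e^{-2h_t(X)}\le\frac94s_t^{-2}$. This proves the right inequality.

For the left one we may assume $I>0$. For any $X$ in the definition of $J$, (5) and (6) give $\sum_t\gamma_t(a_te^{h_t})^{1/2}\le4e$. By the convexity of $x^{-4}$,

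$$\sum_te^{-2h_t}\ge I\sum_{t:\,a_t>0}\gamma_t\,(a_te^{h_t})^{-2}\ge(4e)^{-4}I.\qquad∎$$

It is therefore enough to prove Theorem 1 with $I$ in place of $J(K)$.

### 5.2 The lower bound

One could generate the noise by running a tree on smooth random inputs. But the centers $l_t$ may be very sensitive to earlier inputs, and later observations could then disclose earlier errors. To prevent this, we choose the state of the tree anew after each measurement, using observed quantities only.

*The noise.* Fix a tree with $\sum_ts_t^{-2}\le I+1$. Let $\xi_t$ be independent with density

$$\varphi(u)=3\cos^2(3\pi u/2)\,\mathbf 1\{|u|\le1/3\}.$$

This density is continuously differentiable on $\mathbb R$. The variable $(\varphi'/\varphi)(\xi_t)$ has mean zero and variance $9\pi^2$.

For $u\in[-1/3,1/3]^t$ put

$$G_t(u)=\mathrm E\sum_{j>t}r_j(u,\xi_{t+1},\dots,\xi_{j-1})^{-2}.$$

These functions are continuous, $G_n=0$, and $G_0\le I+1$ by Lemma 1. Moreover,

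$$G_{t-1}(u)=r_t(u)^{-2}+\mathrm E\,G_t(u,\xi_t). \tag{7}$$

Let $f_0(x)=(\mu+M)|x|^2/4$ and $z_t=y_t-f_0(x_t)$. Define the compact set

$$Q_t=\big\{u\in[-1/3,1/3]^t:\ |z_j-\tfrac12T_j(u_{\le j})|\le\tfrac14\text{ for all }j\le t\big\}.$$

Let $u^t$ be the lexicographically first minimizer of $G_t$ on $Q_t$, with $u^t=0$ if $Q_t$ is empty. The correspondence $z_{\le t}\mapsto Q_t$ has closed graph and values in a fixed compact set, so $u^t$ is a Borel function of $z_{\le t}$. With $u^0$ the empty vector, the noise is

$$v_t=\tfrac12T_t(u^{t-1},\xi_t)=\tfrac12\big(l_t(u^{t-1})+\xi_t\,r_t(u^{t-1})\big). \tag{8}$$

It satisfies (C), and the rule depends on neither $f$ nor the algorithm.

Suppose that $f=f_0+g$ with $\sup|g|\le1/4$. Then $z_t=v_t+g(x_t)$, and by induction $(u^{t-1},\xi_t)\in Q_t$ for every $t$. In particular $Q_n$ is nonempty, and $|v_t-\frac12T_t(u^n)|\le\frac12$ for all $t$. By (D), $\|v\|\le1$.

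Also $G_t(u^t)\le G_t(u^{t-1},\xi_t)$. Since $\xi_t$ is independent of $u^{t-1}$, taking expectations and summing (7) gives

$$\mathrm E\sum_tr_t(u^{t-1})^{-2}\le I+1. \tag{9}$$

*The functions.* We use Assouad's method with a separable family, as in [6, 7]. Put

$$\kappa=\frac{M-\mu}2,\qquad \eta^2=\min\Big\{1,\frac1{12\pi\kappa}\Big\}\,\min\Big\{\frac1q,\frac1{\sqrt{I+1}}\Big\}.$$

For $b\in[-1,1]^q$ let

$$f_b=f_0+g_b,\qquad g_b(x)=\kappa\eta^2\sum_{i=1}^qb_i\sin(x^{(i)}/\eta).$$

Then $|g_b|\le1/4$, and the Hessian of $f_b$ has eigenvalues in $[\mu,M]$. For $b\in\{-1,1\}^q$ the minimum point is $\theta_b=-\eta x_*b$, where $x_*\in(0,1)$ solves $(\mu+M)x_*/2=\kappa\cos x_*$. We have $|\theta_b|\le1$ and $-1/4\le f_b(\theta_b)\le f_b(0)=0$. Thus (A) and (B) hold.

*The information bound.* Fix an algorithm and the value of its seed. Then $x_t$, $l_t=l_t(u^{t-1})$ and $r_t=r_t(u^{t-1})$ are functions of $z_{<t}$ that do not involve $b$. The density of $z$ under $f_b$ is

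$$P_b(z)=\prod_t\frac2{r_t}\,\varphi\Big(\frac{2z_t-2g_b(x_t)-l_t}{r_t}\Big).$$

As a function of $b_i\in\mathbb R$ this expression is nonnegative and continuously differentiable. Its derivative therefore vanishes wherever $P_b$ does. Under $P_b$, its logarithmic derivative equals

$$Z_i=-\sum_t\frac{2\kappa\eta^2\sin(x_t^{(i)}/\eta)}{r_t}\,\frac{\varphi'}{\varphi}(\xi_t).$$

This is a sum of martingale differences. By (9), for all $b\in[-1,1]^q$,

$$\mathrm E_bZ_i^2\le(6\pi\kappa\eta^2)^2(I+1)\le\tfrac14 .$$

Let $b^+,b^-$ be vertices that differ only in coordinate $i$. Integration along the edge between them gives

$$\int|P_{b^+}-P_{b^-}|\,dz\le\int_{-1}^1\mathrm E_b|Z_i|\,db_i\le1.$$

Hence $\int\min(P_{b^+},P_{b^-})\,dz\ge1/2$.

For every real $a$, the mean of $|a-\eta x_*|^2$ and $|a+\eta x_*|^2$ is at least $(\eta x_*)^2$. So the mean square error in coordinate $i$, averaged over $b^+$ and $b^-$, is at least $(\eta x_*)^2/2$. Average over the vertices and the seed, and sum over $i$:

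$$\max_b\mathrm E_b|\hat\theta-\theta_b|^2\ge\tfrac12q\eta^2x_*^2\ge c\min\{1,q/\sqrt I\}.$$

### 5.3 The upper bound

The estimate $0$ has squared error at most one, so assume $I>0$. Since $R_\infty\le R_2$, we may also assume $\rho<\infty$. By (A) and (B), $|f|\le B:=1+9M/2$ on the ball of radius 2.

Take $a_t,\gamma_t,\hat z_t$ from Lemma 3, and call $\gamma_t$ the weight of the moment $t$. Call $t$ *active* if $0<a_t\le4$. By (5), the active moments have total weight at least $3/4$. Each of them has weight at most $16/I$.

*The algorithm.* It runs in stages $k=1,2,\dots$, with parameters

$$\delta_k=\frac1{8k^2},\qquad\Lambda_k=B+2^k,\qquad L_k=\frac{16\Lambda_k}{\delta_k^2},\qquad\beta_k^2=\frac{qL_k}{\sqrt{\delta_kI}}.$$

If stage $k$ is reached and $\beta_k>1$, stop with the estimate $0$. Otherwise reset the current estimate to $0$ and the counter to $N=1$. Run (2) at the subsequent active moments, with

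$$\beta=\beta_k,\qquad\tau_t=L_k/a_t,\qquad\hat y_t=\Lambda_k\,\hat z_t(y_{<t}/\Lambda_k).$$

Call such a moment a *hit* if $|y_t-\hat y_t|\le\tau_t$, and a *miss* otherwise. When the weight of the hits in the stage reaches $\delta_k$, stop with the current estimate. When the weight of the misses in the stage reaches $\delta_k$, pass to stage $k+1$.

At inactive moments, and after stopping, measure at $x_t=0$ and change nothing. All points $x_t$ then lie in the ball of radius 2, so $\|y\|\le\|v\|+B$ by (D).

*The algorithm stops in time.* If $\beta_k\le1$, then $\delta_kI\ge L_k^2\ge16$. Each active moment then has weight at most $\delta_k$, so stage $k$ uses weight at most $3\delta_k$. Since $3\sum_k\delta_k=\pi^2/16<3/4$, the active moments cannot be exhausted before the algorithm stops.

*Late stages are unlikely.* Let $\mathcal S_k$ be the event that stage $k$ is reached. At a miss of stage $k$,

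$$\big(a_t|y_t-\hat y_t|/\Lambda_k\big)^{1/2}>4/\delta_k.$$

If these misses have weight at least $\delta_k$, then (5) shows that $y/\Lambda_k\notin K$, and therefore $\|v\|>2^k$. By (E),

$$\mathrm P(\mathcal S_k)\le2^{-\rho(k-1)},\qquad k\ge1. \tag{10}$$

*One step.* Fix $k$ with $\beta=\beta_k\le1$, and let $\mathcal G_t$ be generated by $\omega,\Delta_1,\dots,\Delta_{t-1}$. By (C), this $\sigma$-algebra determines $v_t$, the state of the algorithm before step $t$, and whether $t$ is an active moment of stage $k$. The vector $\Delta_t$ is independent of $\mathcal G_t$.

At an active moment of the stage write $\nu_t=\tau_t^{-2}$, $N=N_{t-1}$, $V_t=|\hat\theta_t-\theta|^2$, and

$$Y(x)=\big(f(x)+v_t-\hat y_t\big)/\tau_t.$$

We have $\tau_t\ge L_k/4\ge2B$, so $\nu_t\le1\le N$. Let $\mathcal B$ be the closed ball of radius $\beta$ about $\hat\theta_{t-1}$. The divergence theorem gives, as in [18],

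$$\mathrm E\Big\{\frac{q\Delta_t}{\beta\tau_t}\psi(Y(x_t))\ \Big|\ \mathcal G_t\Big\}=\frac{\nu_t}{\operatorname{vol}\mathcal B}\int_{\mathcal B}\psi'(Y(x))\,\nabla f(x)\,dx. \tag{11}$$

Put $\chi=1$ if $|Y|\le1$ at some point of $\mathcal B$, and $\chi=0$ otherwise. This variable is $\mathcal G_t$-measurable, and $N_t\le N+\nu_t\chi$. The oscillation of $Y$ on $\mathcal B$ is at most one, so $\chi\le\psi'(Y)\le1$ throughout $\mathcal B$. For $x\in\mathcal B$, conditions (A) and (B) give

$$(\hat\theta_{t-1}-\theta,\nabla f(x))\ge\mu V_{t-1}-M\beta\sqrt{V_{t-1}}\ge\frac\mu2V_{t-1}-\frac{M^2\beta^2}{2\mu}.$$

The projection does not increase the distance to $\theta$. Using (11) and $|\psi|\le3$, we obtain

$$\mathrm E\{V_t\mid\mathcal G_t\}\le\Big(1-\frac{2\nu_t\chi}N\Big)V_{t-1}+\frac{2M^2\beta^2\nu_t}{\mu^2N}+\frac{36q^2\nu_t}{\mu^2\beta^2N^2}.$$

Multiply by $(N+\nu_t\chi)^2$, which lies between $N_t^2$ and $4N^2$. Since $(1+a)^2(1-2a)\le1$ for $a\ge0$,

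$$\mathrm E\{N_t^2V_t\mid\mathcal G_t\}\le N^2V_{t-1}+C\nu_t\big(N\beta^2+q^2/\beta^2\big). \tag{12}$$

*Summation.* Put $W=\delta_kI/L_k^2=q^2/\beta^4\ge1$. Since $\nu_t=\gamma_tI/L_k^2$, the sum of $\nu_t$ over the stage is at most $3W$, and $N\le4W$ throughout the stage. Multiply (12) by the indicator that $t$ is an active moment of stage $k$, take expectations, and sum over $t$. For the values at the end of the stage this gives

$$\mathrm E\{N_{\rm end}^2V_{\rm end}\mathbf 1_{\mathcal S_k}\}\le(1+CW^2\beta^2)\,\mathrm P(\mathcal S_k).$$

If the algorithm stops in this stage, then $N_{\rm end}\ge W$. Since $W^{-2}\le\beta^2$, stopping in stage $k$ contributes at most $C\beta_k^2\,\mathrm P(\mathcal S_k)$ to the mean square error. The same bound holds when $\beta_k>1$, because the estimate is then $0$. By (10),

$$\mathrm E|\hat\theta-\theta|^2\le C\sum_k\beta_k^2\,\mathrm P(\mathcal S_k)\le\frac{Cq}{\sqrt I}\sum_{k\ge1}k^5\,2^{-(\rho-1)k}.$$

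The series converges for $\rho>1$. The squared error also never exceeds 4. This completes the proof of Theorem 1.

## 6 Proofs of Theorem 2 and the corollaries

**Proof of Theorem 2.** For any $X$ in the definition of $J$, the chain rule gives $\sum_th_t(X)=h(X)\le\log\operatorname{vol}K$. By the inequality of the arithmetic and geometric means, $J(K)\ge n/\sigma(K)^2$. Part 1 now follows from Theorem 1.

For part 2 put

$$S=\sup_{T\text{ in }K'}\ \frac1n\sum_{t=n+1}^{2n}s_t(T).$$

Since $K'$ is bounded and satisfies (D), $1\le S<\infty$. Apply Lemma 2 to $K'$, with $b_t=1/n$ on the middle block, $b_t=0$ elsewhere, and $D=\sqrt S$. Let $X$ be uniform on $K'$. By (6),

$$\exp\Big(\frac1{2n}\sum_{t=n+1}^{2n}h_t(X)\Big)\le\frac1n\sum_{t=n+1}^{2n}e^{h_t(X)/2}\le4e\sqrt S.$$

By (F), the first and the last blocks of $X$ lie in $3K$. Conditioning does not increase entropy, so each of these blocks contributes at most $n\log(3\sigma(K))$ to the sum $\sum_th_t(X)=3n\log\sigma(K')$. Hence

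$$\sigma(K')^3\le144\,e^2\,\sigma(K)^2S. \tag{13}$$

Choose a tree $T$ in $K'$ with $\sum_{t=n+1}^{2n}s_t(T)\ge nS/2$. For $j=0,\dots,2n$ define

$$T^j_t(\varepsilon)=\tfrac13\,\mathrm E_{\varepsilon'}\,T_{j+t}(\varepsilon'_1,\dots,\varepsilon'_j,\varepsilon_1,\dots,\varepsilon_t),\qquad1\le t\le n,$$

where the $\varepsilon'_i$ are independent uniform signs. By (F) and convexity, $T^j$ is a tree in $K$. The concavity of the square root gives $s_t(T^j)\ge s_{j+t}(T)/3$.

Let $\bar T$ be the mean of these $2n+1$ trees. For each $t\le n$, the indices $t,\dots,t+2n$ cover the middle block. By (4),

$$s_t(\bar T)\ge\frac{nS}{6(2n+1)}\ge\frac S{18}.$$

Thus $I(K)\le324\,n/S^2$. Together with (13) and the bound of Section 5.2, this proves part 2. Part 3 follows from parts 1 and 2, since $\sigma(K_n)\to\sigma\ge2$. ∎

**Proof of Corollary 1.** Let $n\ge m$ and $d=2n+m\le3n$. Let $A$ be the $n\times d$ matrix that maps the inputs to $v$. The set $K_n^\infty=A[-1,1]^d$ is a zonotope, so its volume is $2^n$ times the sum of the absolute values of the $n\times n$ minors of $A$. There are at most $2^d$ such minors. By the Cauchy–Binet formula their squares sum to $\det AA^{\mathrm T}$. Hence

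$$2^n\sqrt{\det AA^{\mathrm T}}\le\operatorname{vol}K_n^\infty\le2^{n+d/2}\sqrt{\det AA^{\mathrm T}}.$$

For every $p$, the set of inputs contains $[-1,1]^d$ and lies in the $l_1$ ball of radius $d$. Rounding towards zero shows that this ball is covered by at most $2^d\binom{2d}d\le8^d$ translates of the cube. Therefore $\sigma(K_n^p)$ is within absolute constant factors of $(\det AA^{\mathrm T})^{1/(2n)}$.

The matrix $AA^{\mathrm T}$ is Toeplitz with symbol $1+|H|^2$. Szegő's limit theorem [11] states that, for a positive continuous symbol, the $n$-th root of the Toeplitz determinant of order $n$ tends to the geometric mean of the symbol. Here that mean is $\Gamma^2$.

The upper bound now follows from part 1 of Theorem 2. For the lower bound, use $K_n^\infty\subset K_n^p$ and apply part 2 to $K_n^\infty$ and $K_{3n}^\infty$, which satisfy (F). ∎

**Proof of Corollary 2.** The seminorm $\max_{t>m}|(D_mv)_t|$ satisfies (D). In a tree in $K$, changing $\varepsilon_t$ changes $(D_mT)_t$ by $2^{1-m}r_t$. Hence $r_t\le2^m$ for $t>m$.

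Conversely, take $r_t$ to be an arbitrarily large constant for $t\le m$. For $t>m$ take $r_t=2^m$, and choose $l_t$ so that $(D_mT)_t=\varepsilon_t$. It follows that $I(K)=(n-m)4^{-m}$. The first claim is then given by Theorem 1 and Lemma 4.

Now let $v\in K$ be independent of $\zeta$. Form $n'=\lfloor n/(m+1)\rfloor\ge n/(4m)$ blocks of $m+1$ consecutive moments, and put $\beta^2=q/\sqrt{n'}$. If $\beta>1$, the estimate $0$ is sufficient.

Otherwise start from $\hat\theta_0=0$. In block $j$ measure alternately at $\hat\theta_{j-1}\pm\beta\Delta_j$, ending with the plus sign. The value of $D_my$ at the end of the block is

$$\bar y_j=\tfrac12\big(f(\hat\theta_{j-1}+\beta\Delta_j)-f(\hat\theta_{j-1}-\beta\Delta_j)\big)+\bar v_j,$$

where $\bar v_j$ is determined by $v$ and $|\bar v_j|\le1$. Set

$$\hat\theta_j=\mathcal P\Big(\hat\theta_{j-1}-\frac{2q}{\mu\beta j}\,\Delta_j\bar y_j\Big).$$

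Given $v$ and the earlier perturbations, the mean of $q\Delta_j\bar y_j/\beta$ is the average of $\nabla f$ over the ball of radius $\beta$ about $\hat\theta_{j-1}$. Also $|\bar y_j|\le B+1$. The calculation leading to (12), with $\nu_j=\chi=1$ and $N=j$, gives

$$(j+1)^2\,\mathrm EV_j\le j^2\,\mathrm EV_{j-1}+C\big(j\beta^2+q^2/\beta^2\big).$$

Summing over $j\le n'$ yields $\mathrm EV_{n'}\le Cq/\sqrt{n'}\le Cq\sqrt{m/n}$. ∎

## References

[1] A. T. Vakhitov, O. N. Granichin. SPSA-based adaptive control: accuracy of estimates.

[2] O. N. Granichin (1989). Stochastic approximation with input perturbation for dependent observation disturbances. *Vestn. Leningrad. Gos. Univ.*, Ser. 1, no. 4, pp. 27–31.

[3] B. T. Polyak, A. B. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, vol. 26, no. 2.

[4] J. C. Spall (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341.

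[5] H. F. Chen, T. E. Duncan, B. Pasik-Duncan (1999). A Kiefer–Wolfowitz algorithm with randomized differences. *IEEE Trans. Automat. Contr.*, vol. 44, pp. 442–453.

[6] O. Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *Proc. of COLT*.

[7] A. Akhavan, M. Pontil, A. B. Tsybakov (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. arXiv:2006.07862.

[8] A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov (2023). Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.

[9] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

[10] Y. Zhang, Y. Zhou, K. Ji, M. M. Zavlanos (2020). A new one-point residual-feedback oracle for black-box learning and control. arXiv:2006.10820.

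[11] U. Grenander, G. Szegő (1958). *Toeplitz Forms and Their Applications.* University of California Press.

[12] N. Littlestone (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, vol. 2, pp. 285–318.

[13] A. Rakhlin, K. Sridharan, A. Tewari (2010). Online learning via sequential complexities. arXiv:1006.1138.

[14] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas (2023). Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.

[15] C. Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, vol. 180, pp. 225–234.

[16] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, B. Sudakov (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, vol. 154, pp. 299–336.

[17] J. Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

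[18] A. D. Flaxman, A. T. Kalai, H. B. McMahan (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *Proc. of SODA*, pp. 385–394.
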